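# Sharper Regret Bounds for Online Influence Maximization under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influence maximization (OIM), a learner repeatedly seeds a social network whose edge weights it does not know. For the linear threshold (LT) model with node-level feedback, Li et al. (2020) proved regret $\tilde O(n^{7/2}\sqrt{mT})$ for $n$ nodes, $m$ edges and $T$ rounds. Their algorithm needs a pair oracle, which optimizes seeds and weights jointly. We improve both the rate and the oracle, on arbitrary directed graphs and with no added assumption on the weights.

With a pair oracle we obtain $\tilde O(n\sqrt{\Gamma T})$, where $\Gamma\le nm$ is the sum of the squared in-degrees. With unrestricted computation we obtain $\tilde O(n\sqrt{mT}+\mathrm{poly}(n))$. With only a standard influence maximization oracle, called $O(\log(nT))$ times per round, we obtain $\tilde O(n^{5/2}\sqrt{mT})$. We also prove a lower bound of $\Omega(n^{3/2}\sqrt{T/K})$ for $K$ seeds. Hence the minimax regret on sparse graphs, taken over all seed budgets, is $\tilde\Theta(n^{3/2}\sqrt T)$ for large $T$.

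## 1 Introduction

A product or an idea offered to a few members of a social network may reach many others by word of mouth. Influence maximization (IM) asks which $K$ members should be approached first [9]. The answer depends on a diffusion model, usually the independent cascade (IC) or the linear threshold (LT) model, and on its edge weights. When the weights are unknown, they have to be learned from the campaigns themselves. This is online influence maximization (OIM), a bandit problem whose actions are seed sets.

Under node-level feedback the learner sees when each node becomes active, but not which neighbor was responsible. Li, Kong, Tang, Li and Chen [12] gave the first $\sqrt T$ regret bound for the LT model with this feedback. Their algorithm LT-LinUCB has regret
$$O\big(\gamma(G)\,D\,n\sqrt{mT}\log T\big),$$
where $D<n$ is the length of the longest simple path and $\gamma(G)=O(n^{3/2})$ is a graph constant. In the worst case this is $\tilde O(n^{7/2}\sqrt{mT})$, and we know of no better bound for general graphs. LT-LinUCB also relies on a pair oracle, for which no efficient general implementation is known. With a standard IM oracle, the worst-case bound in [12] is $O((mn)^{4/3}T^{2/3})$.

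In this paper we give three algorithms and a lower bound.

- **LT-MLUCB** uses a pair oracle and has regret $\tilde O(n\sqrt{\Gamma T})$. This improves the worst-case bound by a factor of at least $n^2$ (Theorem 2).
- **LT-Elim** enumerates seed sets and has regret $\tilde O(n\sqrt{mT}+\mathrm{poly}(n))$. The whole factor $\gamma(G)D$ disappears from the leading term (Theorem 3).
- **LT-Perturb** uses any standard approximation oracle and has regret $\tilde O(n^{5/2}\sqrt{mT})$. It removes the pair oracle and still gains a factor of $n$ (Theorem 4).
- Every algorithm has regret $\Omega(n^{3/2}\sqrt{T/K})$ on a graph with in-degrees at most two (Theorem 5).

Three facts drive the upper bounds. First, the cascade size has bounded orthogonal components, one for each node, so errors at different nodes add in squares. Second, a potential argument bounds the total width of likelihood confidence sets, with no dependence on $D$. Third, the spread is affine in the weights entering any one node, so a few random weight vectors suffice for optimism.

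**Related Work.** For the IC model with edge-level feedback, $\sqrt T$ regret is attainable with a standard oracle [5, 17, 18]. Node-level feedback in the IC model is studied by Yang and Truong [19] and by Zhang et al. [21]. The published version of [21] claimed an algorithm with a standard oracle. The corrected version withdraws that claim, uses a pair oracle, and asks whether standard oracles suffice under node-level feedback. Theorem 4 shows that they suffice for $\sqrt T$ regret in the LT model.

Yang, Wang and Truong [20] treat the LT model with a greedy oracle. Their guarantee is asymptotic and rests on the greedy solution stabilizing once the estimates are accurate enough. Feng and Chen [6] study related causal bandits on acyclic graphs, again optimizing actions and parameters jointly. Khim et al. [10] prove lower bounds for an adversarial version of IM.

Several of our tools are borrowed. Cascade likelihoods are known to factor over nodes, both for IC [14] and for threshold models [8]. Likelihood confidence sets and their Hellinger analysis are standard; see [13]. Lemma 4 plays the role of an eluder bound [15], and its proof adapts the idea of [7] of measuring each summand of a function $F$ under a density proportional to $e^{-F}$. Lemma 3 is a projection in the style of Hájek [16]. LT-Elim combines one-step estimation [16] with phased elimination and Kiefer–Wolfowitz designs [11]. LT-Perturb takes singleton exploration from [12, 20], inflated Gaussian noise from [2], and the choice of the best of several samples from [3]. The lower bound ends with the averaging argument of [4].

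## 2 Setting

Let $G=(V,E)$ be a known directed graph without loops or parallel edges, with $n$ nodes and $m\ge1$ edges. Node $v$ has in-neighbors $N(v)$ and in-degree $d_v$, and $\Gamma=\sum_v d_v^2\le nm$.

The weights entering $v$ are nonnegative and sum to at most one. We give the missing mass to a symbol $\bot$, so that $w_v$ is a probability vector on $\bar N(v)=N(v)\cup\{\bot\}$. For $z\in\mathbb R^{\bar N(v)}$ write $z(B)=\sum_{i\in B\cap\bar N(v)}z(i)$. Let $H_v$ be the $d_v$-dimensional space of vectors whose entries sum to zero. Nodes with $d_v=0$ carry no parameters and are omitted from sums over $v$.

A diffusion starts from a seed set $A_0=S$. Each node draws an independent uniform threshold in $[0,1]$, and $v$ joins the active set $A_{\tau+1}$ once $w_v(A_\tau)$ reaches its threshold. Put $A_{-1}=\emptyset$ and $L_\tau=A_\tau\setminus A_{\tau-1}$, and let $A=A_{n-1}=A_n$ be the final set. The *cascade* $(A_0,\dots,A_n)$ has law $P_{S,w}$. The spread $r(S,w)=\mathbb E|A|$ is monotone and submodular in $S$ [9].

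We use the live-edge description of [9]. Each node $v$ independently picks a parent $\pi(v)\sim w_v$, and a non-seed becomes active one step after its parent does. This gives the same law $P_{S,w}$: in both descriptions, given the past, inactive nodes join $L_{\tau+1}$ independently with probabilities $w_v(L_\tau)/(1-w_v(A_{\tau-1}))$. Coupling the parents shows that
$$|r(S,x)-r(S,w)|\le n\|x-w\|_1. \tag{1}$$

In each round $t\le T$ the learner picks $S_t$ with $|S_t|\le K$ and observes a fresh cascade. Here $1\le K\le n$, and $T\ge2$ is known. Let $\mathrm{Opt}_w=\max_{|S|\le K}r(S,w)$. We use two kinds of $(\alpha,\beta)$-oracle.

- A *standard oracle* maps a weight vector $x$ to a feasible $S$ such that $r(S,x)\ge\alpha\,\mathrm{Opt}_x$ with probability at least $\beta$.
- A *pair oracle* maps a product $\mathcal C$ of convex sets to a feasible $S$ and an $x\in\mathcal C$ such that $r(S,x)\ge\alpha\max_{x'\in\mathcal C}\mathrm{Opt}_{x'}$ with probability at least $\beta$. The convex sets are ellipsoids in [12] and likelihood sets here.

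The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\alpha\beta\,\mathrm{Opt}_w-r(S_t,w)\big).$$
We call it *unscaled* when $\alpha=\beta=1$.

Throughout, $C$ is a universal constant that may change between occurrences, and
$$\epsilon=(nT)^{-4},\qquad \iota=\ln(1/\epsilon)>5,\qquad \rho_v=10d_v\iota .$$
Let $\Delta_v$ be the set of probability vectors on $\bar N(v)$ with all entries at least $\epsilon$, and let $\Delta=\prod_v\Delta_v$.

In the upper bounds we may assume $w\in\Delta$. Indeed, replacing each $w_v$ by $(1-(d_v+1)\epsilon)w_v+\epsilon\mathbf 1$ changes the law of one cascade by at most $n^2\epsilon$ in total variation. It therefore changes the regret of any algorithm by at most $3n^3T^2\epsilon\le3$.

## 3 LT-MLUCB Algorithm

We first describe exactly what a cascade reveals. At time $\tau$, the parent of $v$ is known to lie in
$$B_{v,\tau}=\begin{cases}\bar N(v)&\text{if } v\in S,\\ N(v)\cap L_{\tau'-1}&\text{if } v\in L_{\tau'}\text{ with }1\le\tau'\le\tau,\\ \bar N(v)\setminus A_{\tau-1}&\text{if } v\notin A_\tau.\end{cases}$$
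We call $B_v=B_{v,n}$ the *observed cell* of $v$.

**Lemma 1.** *Fix a seed set $S$ and any weight vector $w$.*

*(a) A possible history $(A_0,\dots,A_\tau)$ occurs if and only if $\pi(v)\in B_{v,\tau}$ for all $v$. Hence the parents are independent given the history, a cascade has probability $\prod_v w_v(B_v)$, and $r(S,w)$ is affine in each block $w_v$.*

*(b) There is a random partition $\Pi_v$ of $\bar N(v)$, independent of $\pi(v)$, such that $B_v$ is the cell containing $\pi(v)$. If $S=\{u\}$ with $u\in N(v)$, then $\{u\}\in\Pi_v$.*

Put $q_{S,v}(B)=\mathbb P(B\in\Pi_v)$. Part (b) gives
$$\mathbb P(B_v=B)=q_{S,v}(B)\,w_v(B),\qquad \sum_B q_{S,v}(B)\,z(B)=z(\bar N(v)). \tag{2}$$
For $z\in H_v$ define the score $\xi_v(z)=z(B_v)/w_v(B_v)$. By (2), it has mean zero and $\mathbb E|\xi_v(z)|\le\|z\|_1$. We measure estimation errors by
$$\varphi_B(z)=\min\Big\{\frac{z(B)^2}{w_v(B)},\,|z(B)|\Big\},\qquad \Phi_{S,v}(z)=\sum_Bq_{S,v}(B)\,\varphi_B(z).$$
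Thus $\Phi_{S,v}(z)=\mathbb E\min\{\xi_v(z)^2,|\xi_v(z)|\}\le\|z\|_1$. These quantities appear only in the analysis.

Let $B_v^s$ be the cell observed in round $s$, and let $\ell_{t,v}(x)=-\sum_{s<t}\ln x(B_v^s)$. All three algorithms use the nested convex sets
$$\mathcal C_{t,v}=\Big\{x\in\Delta_v:\ \ell_{s,v}(x)\le\min_{\Delta_v}\ell_{s,v}+2\rho_v\ \text{ for all }s\le t\Big\},\qquad \mathcal C_t=\prod_v\mathcal C_{t,v}.$$
If an algorithm ever has to choose from an empty set, it acts arbitrarily from then on.

**Lemma 2.** *For any learner, the following event $\mathcal E$ has probability at least $1-\epsilon$. For all $t\le T+1$ and all $v$, we have $w_v\in\mathcal C_{t,v}$ and*
$$\sum_{s<t}\Phi_{S_s,v}(x-w_v)\le18\rho_v\qquad\text{for all }x\in\mathcal C_{t,v}.$$

> **Algorithm 1: LT-MLUCB.** In each round $t$:
> 1. Call the pair oracle on $\mathcal C_t$ to obtain $(S_t,w_t)$.
> 2. Play $S_t$, record the cells $B_v^t$, and form $\mathcal C_{t+1}$.

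### 3.1 Regret Analysis

The next lemma extracts from the reward one component for each node. It holds on graphs with cycles.

**Lemma 3.** *For every $S$ and $w\in\Delta$ there are functions $Y_v$ of the cascade, determined by $(S,w)$, with the following properties under $P_{S,w}$.*

*(a) $\mathbb EY_v=0$ and $|Y_v|\le n\iota$. Moreover $\mathbb E[Y_uY_v]=0$ for $u\ne v$, and $\sum_v\mathbb EY_v^2\le n^2$.*

*(b) $\mathbb E[Y_v\xi_v(z)]=\mathbb E[|A|\xi_v(z)]$ for $z\in H_v$, and $\mathbb E[Y_v\xi_u(z)]=0$ for $u\ne v$ and $z\in H_u$.*

*(c) $\mathbb EY_v^2\le n\iota\,\big(r(S\cup\{v\},w)-r(S,w)\big)$.*

This yields our replacement for the group observation modulated smoothness property of [12]. The sum over nodes now lies inside a square root.

**Theorem 1** (Smoothness). *For all $S$, all $w,x\in\Delta$ and all $z\in\prod_vH_v$,*
$$|r(S,x)-r(S,w)|\le18\,n\iota\left(\sqrt{\sum_v\Phi_{S,v}(z_v)}+\|x-w-z\|_1\right).$$

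In this section we take $z=x-w$. The general form is needed in Section 5. Define the width of the confidence set in round $t$ by
$$W_{t,v}=\sum_Bq_{S_t,v}(B)\max_{x\in\mathcal C_{t,v}}\varphi_B(x-w_v).$$

**Lemma 4.** *For any learner, on $\mathcal E$ we have $\sum_{t\le T}W_{t,v}\le C\iota^2d_v^2$ for every $v$.*

**Theorem 2.** *With an $(\alpha,\beta)$ pair oracle, LT-MLUCB satisfies*
$$R(T)\le C\iota^2\,n\sqrt{\Gamma T}.$$

Appendix A contains the proofs for this section.

## 4 LT-Elim Algorithm

LT-MLUCB pays for estimating every direction of every $w_v$. It is enough to estimate the spreads of at most $n^K$ seed sets, which costs a factor of about $\sqrt K$ in a union bound. Lemma 3(c) cancels this factor, because at an optimal seed set every marginal gain is at most $n/K$.

> **Algorithm 2: LT-Elim.** Let $\mathcal A$ consist of all sets of size $K$. In phase $j=1,2,\dots$, put $T_j=2^j\Gamma$ and do the following, stopping after $T$ rounds in total.
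>
> 1. For $T_j$ rounds, play an $S\in\mathcal A$ that maximizes $\max_{x,x'\in\mathcal C_t}\mathrm{KL}(P_{S,x}\|P_{S,x'})$.
> 2. For each $S\in\mathcal A$, pick $x^S$ in the current confidence set with $r(S,x^S)=\mathrm{Opt}_{x^S}$. Delete $S$ if there is none. Let $Y_v^S$ be given by Lemma 3 at $(S,x^S)$. Let $g_v^S\in H_v$ be the gradient of $r(S,\cdot)$ at $x^S$ in block $v$.
> 3. Choose a distribution $\nu$ on $\mathcal A$ that maximizes $\sum_v\ln\det\sum_S\nu(S)g_v^Sg_v^{S\top}$ and has at most $\Gamma+1$ support points. Determinants and inverses are taken on the span of $\{g_v^S:S\in\mathcal A\}$. Play each $S$ exactly $\lceil T_j\nu(S)\rceil$ times.
> 4. Using only the cascades $c_t$ from step 3, compute
> $$M_v=\sum_tg_v^{S_t}g_v^{S_t\top},\qquad \hat w_v=M_v^{-1}\sum_tg_v^{S_t}\big(Y_v^{S_t}(c_t)+\langle g_v^{S_t},x_v^{S_t}\rangle\big),$$
> $$\hat r(S)=r(S,x^S)+\sum_v\langle g_v^S,\hat w_v-x_v^S\rangle.$$
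> 5. Delete every $S$ with $\hat r(S)<\max_{\mathcal A}\hat r-2e_j$, where
> $$e_j=C_0\big(\iota n\sqrt{m/T_j}+\iota^5n^2m\Gamma/T_j\big).$$

**Theorem 3.** *For a sufficiently large universal constant $C_0$, the unscaled regret of LT-Elim satisfies, for every $K$,*
$$R(T)\le C\big(\iota\,n\sqrt{mT}+\iota^6n^2m\Gamma\big).$$

The proof is in Appendix B. This is a statistical guarantee, since the algorithm enumerates seed sets.

## 5 LT-Perturb Algorithm

We now remove the pair oracle. By Lemma 1(a), a random weight vector with independent blocks and mean $w$ has the same expected spread as $w$. The learner cannot center a distribution at $w$. It can, however, sample from a distribution that essentially dominates a centered one up to a constant factor, and then keep the best of a few samples.

The samples must also be valid weight vectors. A one-sided perturbation keeps the mass of $\bot$ nonnegative, and an initial exploration keeps any other negative entries small.

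Let $k=\lceil\sqrt{nmT}\rceil$, and let $\chi(B)$ be the indicator vector of $B$. Define
$$U_{t,v}(B)=\max_{x\in\mathcal C_{t,v}}x(B),\qquad b_{t,v}=\frac{\chi(B_v^t)}{U_{t,v}(B_v^t)}.$$
Let $M_{t,v}$ be the positive definite matrix with quadratic form
$$\|z\|_{M_{t,v}}^2=\sum_{s<t}\langle b_{s,v},z\rangle^2+\sum_{i\in\bar N(v)}\frac{z(i)^2}{U_{t,v}(i)^2}+k\sum_{i\in N(v)}\frac{z(i)^2}{U_{t,v}(i)}. \tag{3}$$
In round $t$ we give $H_v$ this inner product. Let $H_v^0=\{z\in H_v:z(\bot)=0\}$, and let $a_v\in H_v$ be the unit vector orthogonal to $H_v^0$ with $a_v(\bot)>0$. Finally, set $h_v=6\sqrt{\rho_v}$ and $\sigma^2=\iota\sum_vh_v^2$.

> **Algorithm 3: LT-Perturb.** Play every singleton $k$ times. In each later round $t$:
>
> 1. Pick any $\hat w\in\mathcal C_t$, and put $\theta_v^0=\max\{-h_v,\,-\hat w_v(\bot)/a_v(\bot)\}$.
> 2. Draw $\lceil16\iota\rceil$ independent candidates $y$ with blocks
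> $$y_v=\hat w_v+(\theta_v^0+4nh_vI_v)\,a_v+\sigma Z_v.$$
> Here $I_v\sim\mathrm{Bernoulli}(1/(2n))$ and $Z_v$ is standard Gaussian in $H_v^0$, all independently.
> 3. Round each candidate to a vector $x\in\Delta$, where $y_v^+$ denotes the positive part:
> $$x_v=(1-(d_v+1)\epsilon)\,y_v^+/\|y_v^+\|_1+\epsilon\mathbf 1.$$
> 4. Call the standard oracle on each $x$ to obtain a set $S$. Estimate the values $r(S,x)$ by simulation, so that all are within $T^{-1/2}$ with probability at least $1-\epsilon$.
> 5. Let $(S_t,w_t)$ be the pair $(S,x)$ with the largest estimate, and play $S_t$.

Each round makes $O(\iota)$ oracle calls. The remaining work consists of $O(m)$ convex programs and $\mathrm{poly}(n,T)$ arithmetic operations and simulated cascades.

**Theorem 4.** *With any standard $(\alpha,\beta)$-oracle, LT-Perturb satisfies*
$$R(T)\le C\iota^4\,n^{5/2}\sqrt{mT}.$$

The proof is in Appendix C.

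## 6 Lower Bound

**Theorem 5.** *Let $n\ge32K$ and $T\ge n$. There is an acyclic graph with $n$ nodes, at most $3n/2$ edges and in-degrees at most two, on which every algorithm has unscaled regret*
$$R(T)\ge10^{-3}\,n^{3/2}\sqrt{T/K}$$
*for some weight vector.*

For every fixed $K$, Theorem 2 with an exact oracle is therefore optimal up to logarithms on graphs of bounded in-degree. The leading term of Theorem 3 is optimal in the same sense on graphs with $m=O(n)$. Appendix D contains the proof and a comparison of all the bounds.

## 7 Conclusion

We have reduced the leading term of the regret for OIM under the LT model from $\tilde O(n^{7/2}\sqrt{mT})$ to $\tilde O(n\sqrt{mT})$, and shown that this is the right worst-case order on sparse graphs. We have also shown that a standard IM oracle suffices for $\sqrt T$ regret.

Some gaps remain. Over all graphs and budgets, the coefficient of $\sqrt T$ lies between $n^{3/2}$ and $n^2$, up to logarithms. For a growing budget, our bounds on sparse graphs differ by $\sqrt K$. We also do not know whether a standard approximation oracle can attain the rate of LT-Elim.

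## Appendix A: Analysis of LT-MLUCB

If $\psi$ is concave on $[0,\infty)$ with $\psi(0)=0$, then
$$\psi((a+b)^2)+\psi((a-b)^2)\le2\psi(a^2+b^2)\le2\psi(a^2)+2\psi(b^2).$$
Hence each of $\varphi_B$, $\Phi_{S,v}$ and $\|\cdot\|_1$, and any sum of them, is an even nonnegative function $f$ with
$$f(z+z')+f(z-z')\le2f(z)+2f(z'). \tag{4}$$

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Part (a) follows by induction on $\tau$. Given the history up to time $\tau$, an inactive node belongs to $L_{\tau+1}$ exactly when its parent lies in $L_\tau$. This is the refinement of $B_{v,\tau}$ to $B_{v,\tau+1}$.

For (b), take the trivial partition if $v\in S$. Otherwise, run the diffusion with the same parents but never activate $v$. Partition $\bar N(v)$ by activation time in this blocked diffusion, placing $\bot$ with the nodes that are never activated. This construction does not use $\pi(v)$. The blocked and true diffusions agree until $v$ is activated, and they agree forever if it is not. So the cell containing $\pi(v)$ is $B_v$. If $S=\{u\}$, the cell for time zero is $\{u\}$. ∎

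*Proof of Lemma 2.* Fix $v$ and $x\in\Delta_v$. Write $\delta=x-w_v$ and $\Psi_t(x)=\sum_{s<t}\Phi_{S_s,v}(\delta)$. Since $x(B)\le2\max\{w_v(B),|\delta(B)|\}$,
$$\Big(\sqrt{x(B)}-\sqrt{w_v(B)}\Big)^2=\frac{\delta(B)^2}{\big(\sqrt{x(B)}+\sqrt{w_v(B)}\big)^2}\ge\frac{\varphi_B(\delta)}6 .$$
By (2), conditionally on the past and on $S_s$,
$$\mathbb E\sqrt{\frac{x(B_v^s)}{w_v(B_v^s)}}=1-\frac12\sum_Bq_{S_s,v}(B)\Big(\sqrt{x(B)}-\sqrt{w_v(B)}\Big)^2\le e^{-\Phi_{S_s,v}(\delta)/12}.$$
Thus $\exp\big(\Psi_t(x)/12-(\ell_{t,v}(x)-\ell_{t,v}(w_v))/2\big)$ is a nonnegative supermartingale that starts at one.

The set $\Delta_v$ has an $\epsilon^2$-net in $\ell_1$ of size at most $(1+4\epsilon^{-2})^{d_v}\le\epsilon^{-3d_v}$. Apply Ville's maximal inequality at each net point, with failure probability $\epsilon^{3d_v+1}/n$. Moving to the nearest net point changes $\ell_{t,v}$ by at most $T\epsilon\le1$. It changes $\Psi_t$ by at most $2T\epsilon^2\le1$, since $\varphi_B(z)$ is 2-Lipschitz in $z(B)$. So with probability at least $1-\epsilon$, for all $t$, $v$ and $x\in\Delta_v$,
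$$\Psi_t(x)/6\le\ell_{t,v}(x)-\ell_{t,v}(w_v)+\rho_v .$$
The left side is nonnegative, so $w_v\in\mathcal C_{t,v}$. For $x\in\mathcal C_{t,v}$ the right side is at most $3\rho_v$. ∎

### A.2 Proof of Lemma 3

Let $\mathcal F_\tau$ be generated by $A_0,\dots,A_\tau$. For $0\le\tau<n$ put $J_{v,\tau}=\mathbf 1\{v\in L_{\tau+1}\}$ and
$$\lambda_{v,\tau}=\mathbb E[J_{v,\tau}\mid\mathcal F_\tau]=\mathbf 1\{v\notin A_\tau\}\frac{w_v(L_\tau)}{1-w_v(A_{\tau-1})}.$$
The product $\prod_\tau(1-\lambda_{v,\tau})$ telescopes and is at least $w_v(\bot)\ge\epsilon$. Therefore
$$\sum_\tau\lambda_{v,\tau}\le\iota. \tag{5}$$

Let $\mathcal T_v$ be the linear space of sums $\sum_\tau f_\tau(J_{v,\tau}-\lambda_{v,\tau})$ in which each $f_\tau$ is $\mathcal F_\tau$-measurable. Terms with different $\tau$ are orthogonal martingale differences. Terms with the same $\tau$ and different $v$ are conditionally independent, by Lemma 1(a). So the spaces $\mathcal T_v$ are mutually orthogonal.

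The score $\xi_v(z)$ lies in $\mathcal T_v$. Indeed, by Lemma 1(a),
$$\frac{z(B_{v,\tau})}{w_v(B_{v,\tau})}=\mathbb E\left[\frac{z(\pi(v))}{w_v(\pi(v))}\,\middle|\,\mathcal F_\tau\right]$$
is a martingale from $0$ to $\xi_v(z)$. Given $\mathcal F_\tau$, its next increment depends only on $J_{v,\tau}$, so it is a multiple of $J_{v,\tau}-\lambda_{v,\tau}$.

Define $Y_v$ as the orthogonal projection of $|A|$ onto $\mathcal T_v$. This gives (b). Together with Bessel's inequality, it gives all of (a) except the bound on $|Y_v|$. Explicitly,
$$Y_v=\sum_\tau Q_\tau(J_{v,\tau}-\lambda_{v,\tau}),\qquad Q_\tau=\mathbb E\big[|A|\mid\mathcal F_\tau,J_{v,\tau}=1\big]-\mathbb E\big[|A|\mid\mathcal F_\tau,J_{v,\tau}=0\big],$$
with $Q_\tau=0$ when $\lambda_{v,\tau}=0$.

Let $A^+\supseteq A$ be the final set reached from $S\cup\{v\}$ with the same parents. It does not depend on $\pi(v)$, and it equals $A$ whenever $v\in A$. When $\lambda_{v,\tau}>0$, conditional independence of the parents therefore gives
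$$(1-\lambda_{v,\tau})Q_\tau=\mathbb E\big[|A|\mid\mathcal F_\tau,J_{v,\tau}=1\big]-\mathbb E\big[|A|\mid\mathcal F_\tau\big]=\mathbb E\big[|A^+|-|A|\mid\mathcal F_\tau\big].$$
In particular $0\le Q_\tau\le n$. Since $\sum_\tau J_{v,\tau}\le1$, (5) yields $|Y_v|\le n\iota$. Finally,
$$\mathbb EY_v^2=\sum_\tau\mathbb E\big[Q_\tau^2\lambda_{v,\tau}(1-\lambda_{v,\tau})\big]\le n\,\mathbb E\Big[(|A^+|-|A|)\sum_\tau\lambda_{v,\tau}\Big],$$
and (5) proves (c). ∎

### A.3 Proof of Theorem 1

We first control the error of a first-order expansion.

**Lemma 5.** *Let $w,x\in\Delta$ be arbitrary and put $\kappa=\mathrm{KL}(P_{S,w}\|P_{S,x})$.*

*(a) $\kappa\le4\iota\sum_v\Phi_{S,v}(x_v-w_v)$.*

*(b) Every function $f$ of the cascade satisfies*
$$\Big|\mathbb E_xf-\mathbb E_wf-\sum_v\mathbb E_w\big[f\,\xi_v(x_v-w_v)\big]\Big|\le2\|f\|_\infty\,\kappa .$$

*Proof.* Write $\xi_v=\xi_v(x_v-w_v)\ge\epsilon-1$. The likelihood ratio is $\Lambda=\prod_v(1+\xi_v)$. Since $\mathbb E_w\Lambda=1$ and $\mathbb E_w\xi_v=0$, the two nonnegative variables
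$$\Lambda-1-\ln\Lambda\qquad\text{and}\qquad\sum_v\big(\xi_v-\ln(1+\xi_v)\big)$$
both have mean $\kappa$. Their difference is $\Lambda-1-\sum_v\xi_v$, which proves (b).

For $\xi\ge-1/2$ we have $\xi-\ln(1+\xi)\le\min\{\xi^2,|\xi|\}$. For $\epsilon-1\le\xi<-1/2$ it is at most $\iota\le4\iota\min\{\xi^2,|\xi|\}$. This proves (a). ∎

*Proof of Theorem 1.* Put $\Phi=\sum_v\Phi_{S,v}(z_v)$ and $\eta=\|x-w-z\|_1$. We may assume $\Phi\le1$, since otherwise the claim is trivial.

By (4) and Lemma 5(a), $\kappa\le8\iota(\Phi+\eta)$. Apply Lemma 5(b) with $f=|A|$. Replacing $x-w$ by $z$ in the linear term costs at most $n\eta$. By Lemma 3(b),
$$|r(S,x)-r(S,w)|\le\sum_v\big|\mathbb E[Y_v\xi_v(z_v)]\big|+n\eta+16n\iota(\Phi+\eta).$$
Splitting according to whether $|\xi_v(z_v)|\le1$ gives
$$\big|\mathbb E[Y_v\xi_v(z_v)]\big|\le\sqrt{\mathbb EY_v^2\cdot\Phi_{S,v}(z_v)}+n\iota\,\Phi_{S,v}(z_v).$$
By Cauchy–Schwarz and Lemma 3(a), these terms sum to at most $n\sqrt\Phi+n\iota\Phi$. Now use $\Phi\le\sqrt\Phi$. ∎

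### A.4 Proof of the Regret Bound

*Proof of Lemma 4.* Fix $v$ and an outcome in $\mathcal E$, and put $b=38\rho_v$. On $H_v$ define
$$F_t(z)=\|z\|_1+\sum_{s\le t}\Phi_{S_s,v}(z),\qquad \mathcal Z_t=\int_{H_v}e^{-F_t(z)/b}\,dz,\qquad \mu_t=e^{-F_t/b}/\mathcal Z_t.$$
Let $\delta=x-w_v$ with $x\in\mathcal C_{t,v}$. By Lemma 2, $F_t(\delta)\le18\rho_v+4\le b/2$.

The density $\mu_t$ is even. By (4), its translate $\mu_t'=\mu_t(\cdot-\delta)$ satisfies
$$\mathrm{KL}(\mu_t'\|\mu_t)=\frac1{2b}\,\mathbb E_{z\sim\mu_t}\big[F_t(z+\delta)+F_t(z-\delta)-2F_t(z)\big]\le\frac{F_t(\delta)}b\le\frac12 .$$
Pinsker's inequality gives $\int\min\{\mu_t,\mu_t'\}\ge1/2$. By (4), $\varphi_B(\delta)\le2\varphi_B(z)+2\varphi_B(z-\delta)$. Integrating this against $\min\{\mu_t,\mu_t'\}$ yields
$$\varphi_B(\delta)\le8\,\mathbb E_{\mu_t}\varphi_B .$$
The right side does not depend on $x$. Hence, by Jensen's inequality,
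$$W_{t,v}\le8\,\mathbb E_{\mu_t}\Phi_{S_t,v}\le8b\ln\mathbb E_{\mu_t}e^{\Phi_{S_t,v}/b}=8b\ln(\mathcal Z_{t-1}/\mathcal Z_t).$$
Since $F_T\le(T+1)\|\cdot\|_1$, we have $\mathcal Z_0/\mathcal Z_T\le(T+1)^{d_v}$. The sum over $t$ is therefore at most $8bd_v\ln(T+1)\le C\iota^2d_v^2$. ∎

*Proof of Theorem 2.* Whenever $w\in\mathcal C_t$, the oracle guarantees $\mathbb E[r(S_t,w_t)\mid\text{past}]\ge\alpha\beta\,\mathrm{Opt}_w$. On $\mathcal E$, Theorem 1, Cauchy–Schwarz and Lemma 4 give
$$\sum_t\big(r(S_t,w_t)-r(S_t,w)\big)\le18n\iota\sqrt{T\sum_{t,v}W_{t,v}}\le C\iota^2n\sqrt{\Gamma T}.$$
The failure of $\mathcal E$ adds at most $2nT\epsilon\le1$. ∎

## Appendix B: Analysis of LT-Elim

We prove Theorem 3. The first four steps concern a fixed phase $j$.

**Accuracy of the reference points.** Consider a round $t$ of step 1, and let $x,x'\in\mathcal C_t$. Likelihood ratios between vectors in $\Delta$ are at most $\epsilon^{-n}$. Lemma 7(a,b) in Appendix E, the triangle inequality for the Hellinger distance, and Lemma 5(a) give
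$$\mathrm{KL}(P_{S_t,x}\|P_{S_t,x'})\le Cn\iota\big(\mathrm{KL}(P_{S_t,w}\|P_{S_t,x})+\mathrm{KL}(P_{S_t,w}\|P_{S_t,x'})\big)\le Cn\iota^2\sum_vW_{t,v}.$$
The confidence sets are nested, and $S_t$ maximizes the KL diameter over $\mathcal A$. So at the end of step 1, the diameter of every $S\in\mathcal A$ is at most the average of these bounds over the $T_j$ rounds. On $\mathcal E$, Lemma 4 gives
$$\mathrm{KL}(P_{S,x^S}\|P_{S,w})\le\kappa:=C\iota^4n\Gamma/T_j\qquad\text{for all }S\text{ kept in step 2}. \tag{6}$$
Whether (6) holds is determined before step 3. Condition on any history up to that point for which it holds. The seed sets of step 3 are then fixed, and their cascades are independent.

**Variance at a reference point.** Write $r(\cdot)=r(\cdot,x^S)$. By submodularity, some $a\in S$ has $r(S)-r(S\setminus\{a\})\le n/K$. For $v\notin S$, submodularity and the optimality of $S$ give
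$$r(S\cup\{v\})-r(S)\le r\big((S\setminus\{a\})\cup\{v\}\big)-r(S\setminus\{a\})\le n/K.$$
By Lemma 3(c), for every $v$,
$$\mathbb E_{x^S}(Y_v^S)^2\le\iota n^2/K. \tag{7}$$

**The design.** The objective in step 3 depends on $\nu$ only through the matrices $\Sigma_v=\sum_S\nu(S)g_v^Sg_v^{S\top}$. Together these lie in a space of dimension at most $\Gamma$. By Carathéodory's theorem, some maximizer has at most $\Gamma+1\le T_j$ support points. So step 3 takes at most $2T_j$ rounds.

Differentiating the objective toward the point mass at $S$ gives $\sum_v\|g_v^S\|^2_{\Sigma_v^{-1}}\le m$ for every $S\in\mathcal A$. Also $M_v\succeq T_j\Sigma_v$. Fix $S$ and put $a_{t,v}=\langle g_v^S,M_v^{-1}g_v^{S_t}\rangle$. Then
$$\sum_ta_{t,v}\,g_v^{S_t}=g_v^S,\qquad\sum_{t,v}a_{t,v}^2\le\frac m{T_j},\qquad\sum_v|a_{t,v}|\le\frac m{T_j}, \tag{8}$$
where the last inequality is Cauchy–Schwarz.

**Estimation error.** By Lemma 1(a), $\langle g_v^S,z\rangle=\mathbb E_{x^S}[|A|\xi_v(z)]$ for $z\in H_v$, with the score taken at $x^S$. Apply Lemma 5(b) with base point $x^S$, and use Lemma 3 and (6). For every $S\in\mathcal A$ this gives
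$$\Big|r(S,w)-r(S,x^S)-\sum_v\langle g_v^S,w_v-x_v^S\rangle\Big|\le2n\kappa,$$
$$\big|\mathbb E_wY_v^S-\langle g_v^S,w_v-x_v^S\rangle\big|\le2n\iota\kappa .$$
Together with (8), these show that
$$|\mathbb E\hat r(S)-r(S,w)|\le2n\kappa+4mn\iota\kappa\le C\iota^5n^2m\Gamma/T_j .$$

The random part of $\hat r(S)$ is $\sum_tf_t$, where $f_t=\sum_va_{t,v}Y_v^{S_t}(c_t)$. By (8), $|f_t|\le b:=\iota nm/T_j$. Under $x^{S_t}$ the terms of $f_t$ are orthogonal. Using (7) and (8), and changing measure by Lemma 7(a,c),
$$\sum_t\mathbb E_wf_t^2\le\frac{2\iota n^2m}{KT_j}+4T_jb^2\kappa .$$
Apply Bernstein's inequality (Lemma 8) with $L=2K\iota$, and take a union bound over at most $n^K$ sets. With probability at least $1-\epsilon$, every $S\in\mathcal A$ satisfies
$$|\hat r(S)-\mathbb E\hat r(S)|\le C\Big(\iota n\sqrt{m/T_j}+b\sqrt{K\iota T_j\kappa}+K\iota b\Big).$$
Since $K\le n$, the last two terms are at most $C\iota^5n^2m\Gamma/T_j$. For $C_0$ large enough, we conclude that $|\hat r(S)-r(S,w)|\le e_j$ for all $S\in\mathcal A$.

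**Summing over phases.** There are at most $\iota$ phases. So with probability at least $1-(1+\iota)\epsilon$, the event $\mathcal E$ holds and the last bound holds in every completed phase.

On this event, an optimal set of size $K$ always survives step 2, because $w$ is an admissible reference point for it. It also survives step 5. Every survivor of phase $j$ therefore has spread at least $\mathrm{Opt}_w-4e_j$.

Phase 1 costs at most $6n\Gamma$. Phase $j+1$ lasts at most $6T_j$ rounds, so it costs at most $24T_je_j$, and it starts only if $T_j\le T$. Summing gives $C(\iota n\sqrt{mT}+\iota^6n^2m\Gamma)$. The failure event adds at most $nT(1+\iota)\epsilon\le1$. ∎

## Appendix C: Analysis of LT-Perturb

### C.1 Optimism

Fix a round $t>nk$. Condition on a past in which the conclusions of Lemma 2 hold for all indices up to $t$. For a given node $v$, abbreviate $U=U_{t,v}$ and $\|\cdot\|=\|\cdot\|_{M_{t,v}}$. The singleton rounds and Lemmas 1(b) and 2 give
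$$k\sum_{i\in N(v)}\varphi_{\{i\}}(x-w_v)\le18\rho_v\qquad\text{for all }x\in\mathcal C_{t,v}. \tag{9}$$

**Lemma 6.** *We have $\|w_v-\hat w_v\|\le h_v$. Moreover, every candidate $y$ and its rounding $x$ satisfy*
$$\|x_v-y_v\|_1\le\frac2k\big(\|y_v-w_v\|^2+18d_v\rho_v\big)+2n\epsilon .$$

*Proof.* Both $w_v$ and $\hat w_v$ lie in $\mathcal C_{t,v}$, so
$$\ell_{t,v}(w_v)+\ell_{t,v}(\hat w_v)-2\ell_{t,v}\big(\tfrac12(w_v+\hat w_v)\big)\le4\rho_v .$$
Put $p=w_v(B_v^s)$ and $p'=\hat w_v(B_v^s)$. By nesting, both are at most $U_{s,v}(B_v^s)$. Round $s$ therefore contributes
$$-\ln\Big(1-\frac{(p-p')^2}{(p+p')^2}\Big)\ge\frac14\langle b_{s,v},w_v-\hat w_v\rangle^2$$
to the left side. So for $z=w_v-\hat w_v$, the first term of (3) is at most $16\rho_v$.

Since $U(i)\ge\max\{w_v(i),|z(i)|\}$, the second term is at most $d_v+1$, and by (9) the third is at most $18\rho_v$. The total is at most $36\rho_v=h_v^2$.

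Now let $z=y_v-w_v$. The entries of $y_v$ sum to one, and $y_v(\bot)\ge0$ by the choice of $\theta_v^0$. For $i\in N(v)$, the inequality $|z(i)|\le z(i)^2/U(i)+U(i)/4$ gives
$$-y_v(i)\le z(i)^2/U(i)+\big(U(i)/4-w_v(i)\big).$$
If the last bracket is positive, apply (9) to a vector attaining $U(i)$. This shows that $U(i)-w_v(i)\le18\rho_v/k$. Hence the negative entries of $y_v$ have total mass at most $(\|z\|^2+18d_v\rho_v)/k$. Rounding moves $y_v$ by at most twice this mass, plus $2n\epsilon$. ∎

**A centered law.** Write $w_v-\hat w_v=\theta_va_v+\delta_v$ with $\delta_v\in H_v^0$. By Lemma 6, $|\theta_v|\le h_v$ and $\|\delta_v\|\le h_v$. Since $w_v(\bot)\ge0$, we also have $\theta_v\ge\theta_v^0$.

For the analysis only, let $\mathbb Q$ be the law under which, independently,
$$I_v\sim\mathrm{Bernoulli}\Big(\frac{\theta_v-\theta_v^0}{4nh_v}\Big),\qquad Z_v-\delta_v/\sigma\ \text{ is standard Gaussian in }H_v^0 .$$
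Under $\mathbb Q$ the blocks $y_v$ are independent with means $w_v$. Since $\sigma^2=360\iota^2m$ and $m\le n^2$,
$$\mathbb E_{\mathbb Q}\|y_v-w_v\|^2\le\zeta_v:=C_1\iota^3n^2d_v$$
for a large universal constant $C_1$. Lemma 6 then gives
$$\mathbb E_{\mathbb Q}\|x-y\|_1\le\eta:=\sum_v\Big(\frac2k(\zeta_v+18d_v\rho_v)+2n\epsilon\Big)\le\frac{C\iota^3n^2m}k .$$
The rounded blocks are also independent. For an optimal set $S^*$, Lemma 1(a) and (1) yield
$$\mathbb E_{\mathbb Q}\,r(S^*,x)=r(S^*,\mathbb E_{\mathbb Q}x)\ge\mathrm{Opt}_w-n\eta . \tag{10}$$

**Domination.** Let $\Lambda$ be the density of $\mathbb Q$ with respect to the law used by the algorithm. Each Bernoulli parameter under $\mathbb Q$ is at most $1/(2n)$. So the Bernoulli factor of $\Lambda$ is at most $(1-1/(2n))^{-n}\le2$.

Under $\mathbb Q$, the logarithm of the Gaussian factor has law $\mathcal N(s^2/2,s^2)$, where $s^2=\sum_v\|\delta_v\|^2/\sigma^2\le1/\iota$. It exceeds $2$ with probability at most $e^{-\iota}=\epsilon$. Since $2e^2<15$, we get $\mathbb Q(\Lambda>15)\le\epsilon$.

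Again for the analysis only, mark each candidate independently with probability $\Lambda\mathbf 1\{\Lambda\le15\}/15$. Each candidate is marked with overall probability at least $1/16$, so one of them is marked except with probability $\epsilon$. The first marked candidate has law $\mathbb Q(\cdot\mid\Lambda\le15)$. Given the candidates, its index is independent of the oracle's randomness.

Apply the oracle guarantee to that candidate, and then use (10) and the accuracy of the simulations. We obtain
$$\mathbb E[r(S_t,w_t)\mid\text{past}]\ge\alpha\beta\,\mathrm{Opt}_w-n\eta-2T^{-1/2}-3n\epsilon . \tag{11}$$

### C.2 Proof of Theorem 4

Let $\mathcal G$ be the event that every standard Gaussian coordinate drawn during the run has square at most $6\iota$. A union bound gives $\mathbb P(\mathcal G)\ge1-\epsilon$. Let $y_t$ be the chosen candidate before rounding, and put $z_t=y_t-w$. On $\mathcal E\cap\mathcal G$, for $C_1$ large enough,
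$$\|z_{t,v}\|^2\le\zeta_v,\qquad\|w_t-w-z_t\|_1\le\eta .$$

We now bound $\Phi_{S_t,v}(z)$ for $z=z_{t,v}$. The second term of (3), together with $U(i)\le U(B)$ for $i\in B$, gives
$$|z(B)|\le\sqrt{\zeta_v(d_v+1)}\;U(B). \tag{12}$$
There are two kinds of cells.

*Cells with $U(B)>2w_v(B)$.* Here
$$\max_{x\in\mathcal C_{t,v}}\varphi_B(x-w_v)\ge U(B)-w_v(B)\ge U(B)/2.$$
By (12), these cells contribute at most $2\sqrt{\zeta_v(d_v+1)}\,W_{t,v}$.

*Cells with $U(B)\le2w_v(B)$.* Put $u_B=\|\chi(B)\|_{M_{t,v}^{-1}}/U(B)$. By Cauchy–Schwarz, (12) and $\zeta_v\ge d_v+1$,
$$\varphi_B(z)\le w_v(B)\min\Big\{4\zeta_vu_B^2,\ 2\sqrt{\zeta_v(d_v+1)}\Big\}\le4\zeta_v\,w_v(B)\min\{1,u_B^2\}.$$

Combining the two cases and using (2),
$$\Phi_{S_t,v}(z_{t,v})\le2\sqrt{\zeta_v(d_v+1)}\,W_{t,v}+4\zeta_v\,\mathbb E\Big[\min\big\{1,\|b_{t,v}\|^2_{M_{t,v}^{-1}}\big\}\,\Big|\,\text{past},S_t\Big].$$
We have $M_{t,v}\succeq I+\sum_{s<t}b_{s,v}b_{s,v}^\top$ and $\|b_{t,v}\|_2^2\le n/\epsilon^2$. By Lemma 9, the minima sum over $t$ to at most $Cd_v\iota$ on every sample path. With Lemma 4,
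$$\mathbb E\Big[\mathbf 1_{\mathcal E\cap\mathcal G}\sum_{t>nk}\sum_v\Phi_{S_t,v}(z_{t,v})\Big]\le C\iota^4\sum_v\big(nd_v^3+n^2d_v^2\big)\le C\iota^4n^2\Gamma .$$

The singleton rounds cost at most $n^2k$, which also covers the case $T\le nk$. For the other rounds, combine (11) with Theorem 1 and Cauchy–Schwarz. This gives
$$R(T)\le n^2k+Cn\iota\Big(\sqrt{T\iota^4n^2\Gamma}+T\eta\Big)+2\sqrt T+CnT\epsilon .$$
Substituting $k=\lceil\sqrt{nmT}\rceil$ and $\Gamma\le nm$ yields $R(T)\le C\iota^4n^{5/2}\sqrt{mT}$. ∎

## Appendix D: Analysis of the Lower Bound

### D.1 Proof of Theorem 5

**The graph.** Put $h=\lfloor n/(4K)\rfloor\ge8$ and $p=(1-1/h)/2$. A *ladder* has levels $\{a_i,b_i\}$ for $0\le i\le h$. For $i\ge1$, each node of level $i$ has an edge of weight $p$ to each node of level $i-1$. Each of $a_0$ and $b_0$ has $h-1$ private out-neighbors, joined by edges of weight one.

A ladder has $4h$ nodes and fewer than $6h$ edges. Take $K$ disjoint ladders and add isolated nodes to reach $n$ nodes.

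In an acyclic graph, the spread $s(u)$ of a single seed $u$ is the total weight of the paths starting at $u$. Thus $s(u)=1+\sum_vw_v(u)s(v)$. Since $1+2ph=h$, every $a_i$ and $b_i$ has spread $h$.

**The instances.** Let $\eta=\sqrt{h/T}/24$. Independently for each ladder $c$, draw an index $j_c$ that equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,h\}$. If $j_c=j\ge1$, change the weights of the edges $(a_j,a_{j-1})$ and $(b_j,a_{j-1})$ in that ladder to $p+\eta$ and $p-\eta$.

Then $s(a_j)=h(1+\eta)$ and $s(b_j)=h(1-\eta)$, and all other single-seed spreads are unchanged. The spread is subadditive, and it is additive across ladders. So the regret in a round is at least $h\eta$ times the number of perturbed ladders whose node $a_{j_c}$ is not seeded.

**Information in one round.** Fix a ladder $c$, the other indices and a seed set $S$. We compare $j_c=0$ with $j_c=j$. By Lemma 1, only the cell of $v=a_{j-1}$ enters the likelihood ratio, and it matters only when $\Pi_v$ separates $a_j$ from $b_j$. Given such a partition, the divergence is at most that between the two laws of $\pi(v)$, which is
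$$-p\ln(1-\eta^2/p^2)\le8\eta^2 .$$

Under $j_c=0$, follow the parent chains of $a_j$ and $b_j$. They occupy both nodes of level $i\ge j$ with probability $(2p^2)^{i-j}\le2^{-(i-j)}$.

Suppose that no such level contains a seed, and that neither chain picks $\bot$ at such a level below $h$. Then the chains either merge before meeting a seed, or end at level $h$ without meeting one. In both cases $a_j$ and $b_j$ have the same activation time, possibly infinite, so they are not separated.

The probability of separation is therefore at most
$$\sum_{i\ge j}2^{-(i-j)}\big(|S\cap\{a_i,b_i\}|+2/h\big).$$
Summed over $j=1,\dots,h$, this is at most $4$ plus twice the number of seeds in ladder $c$.

**Averaging.** Let $\mathbb P_{c,j}$ be the joint law of the other indices and the whole interaction, given $j_c=j$. Let $n_c$ be the expected total number of seeds placed in ladder $c$ under $\mathbb P_{c,0}$. Since $\mathbb P(j_c=0)=1/2$, we have $\sum_cn_c\le2KT$. The chain rule gives
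$$\sum_{j=1}^h\mathrm{KL}(\mathbb P_{c,0}\|\mathbb P_{c,j})\le8\eta^2(4T+2n_c).$$

Let $X_{c,j}\le T$ count the rounds in which node $a_j$ of ladder $c$ is seeded. Then $\sum_j\mathbb E_{c,0}X_{c,j}\le n_c$. By the inequalities of Pinsker and Jensen,
$$\frac1{Kh}\sum_c\sum_{j=1}^h\mathbb E_{c,j}X_{c,j}\le\frac{2T}h+T\sqrt{\frac{32\eta^2T}h}\le\frac T2 .$$
The regret averaged over the instances is thus at least
$$h\eta\cdot\frac K2\cdot\frac T2=\frac{Kh^{3/2}\sqrt T}{96}.$$
Since $h\ge2n/(9K)$, the theorem follows. ∎

### D.2 Discussions

The table compares the worst-case bounds, omitting logarithmic factors. On particular graphs, the bound of [12] in terms of $\gamma(G)$ and $D$ can be smaller than its worst-case form.

| Algorithm | Offline computation | General graphs | Bounded in-degree | $m=\Theta(n^2)$ |
|---|---|---|---|---|
| LT-LinUCB [12] | pair oracle | $n^{7/2}\sqrt{mT}$ | $n^4\sqrt T$ | $n^{9/2}\sqrt T$ |
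| OIM-ETC [12] | standard oracle | $(mn)^{4/3}T^{2/3}$ | $n^{8/3}T^{2/3}$ | $n^4T^{2/3}$ |
| LT-MLUCB | pair oracle | $n\sqrt{\Gamma T}$ | $n^{3/2}\sqrt T$ | $n^{5/2}\sqrt T$ |
| LT-Elim | enumeration | $n\sqrt{mT}+n^2m\Gamma$ | $n^{3/2}\sqrt T+n^4$ | $n^2\sqrt T+n^7$ |
| LT-Perturb | standard oracle | $n^{5/2}\sqrt{mT}$ | $n^3\sqrt T$ | $n^{7/2}\sqrt T$ |

## Appendix E: Technical Lemmas

**Lemma 7.** *Let $P$ and $Q$ be positive distributions on a finite set, and let $\mathsf H^2=\sum(\sqrt P-\sqrt Q)^2$.*

*(a) $\mathsf H^2\le\mathrm{KL}(P\|Q)$.*

*(b) $\mathrm{KL}(P\|Q)\le C\big(1+\ln\max(P/Q)\big)\mathsf H^2$.*

*(c) $\mathbb E_Qf^2\le2\,\mathbb E_Pf^2+2\|f\|_\infty^2\mathsf H^2$ for every $f$.*

*Proof.* Part (a) follows from $-\ln u\ge2(1-\sqrt u)$. For (b), the ratio of $u\ln u-u+1$ to $(1+\max\{0,\ln u\})(\sqrt u-1)^2$ has finite limits at $0$, $1$ and $\infty$, so it is bounded. Take $u=P/Q$ and sum against $Q$. Part (c) follows from $Q\le2P+2(\sqrt P-\sqrt Q)^2$. ∎

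**Lemma 8** (Bernstein's inequality). *Let $f_t$ be independent, with $|f_t|\le b$ and $\sum_t\mathbb Ef_t^2\le s^2$. For every $L>0$, with probability at least $1-2e^{-L}$,*
$$\Big|\sum_t(f_t-\mathbb Ef_t)\Big|\le s\sqrt{2L}+2bL .$$

**Lemma 9** ([1, Lemma 11]). *Let $b_1,\dots,b_T\in\mathbb R^d$ satisfy $\|b_t\|_2\le L$, and let $M_t=I+\sum_{s<t}b_sb_s^\top$. Then*
$$\sum_{t=1}^T\min\big\{1,\|b_t\|^2_{M_t^{-1}}\big\}\le2d\ln(1+TL^2/d).$$
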